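# Shedding Load for Frequent Set Mining: When Random Sampling Can Be Beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

An overloaded stream miner must drop transactions. If it drops them at random, it has to keep on the order of $\varepsilon^{-2}$ of them to know itemset supports within an additive error $\varepsilon$. We determine exactly when a better choice keeps polynomially fewer in the worst case. Suppose that transactions have at most $\ell$ items and that all itemsets of at most $k$ items are to be preserved. Then $\varepsilon^{-2+\Omega(1)}$ transactions suffice if and only if either a transaction contains at most $\varepsilon^{-2+\Omega(1)}$ such itemsets, or $\ell=O(\log(1/\varepsilon))$. Otherwise a summary of any kind needs $\varepsilon^{-2+o(1)}$ bits.

The second case is the main result. For $\ell\le c\log(1/\varepsilon)$, with any constant $c\ge 2$, a randomized algorithm keeps $\varepsilon^{-2+\Delta}$ transactions, up to logarithmic factors, and preserves itemsets of every size. Here $\Delta=\Omega(1/(\sqrt c\,\log^{3/2}c))$. No method achieves more than $\Delta=O(1/\log c)$. We leave this gap open, and prove that attaining the latter order would imply Mansour's conjecture for constant error.

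## 1 Introduction

Mining frequent sets from a stream is costly because a transaction of length $\ell$ contains $2^\ell$ itemsets. When the CPU cannot keep up, the system must give up some data and some accuracy. The LSSW algorithm (Anonymous n.d.) drops transactions by independent coin flips and sizes its sample by a Chernoff bound, which is proportional to $\varepsilon^{-2}$. Each additional digit of accuracy therefore multiplies the mining work by a hundred.

Estimating even one support requires reading $\Omega(\varepsilon^{-2})$ transactions. Reading is cheap, however. The costly steps are keeping a transaction and counting its itemsets, so the relevant question is how many transactions must be *kept*.

Answers are known at two extremes. If each transaction contains $W\ll\varepsilon^{-2}$ relevant itemsets, standard discrepancy bounds balance each itemset separately and keep about $\sqrt W/\varepsilon$ transactions. For itemsets of all sizes, this gain vanishes once $\ell$ reaches $2\log_2(1/\varepsilon)$. If transactions are polynomially long in $1/\varepsilon$, Liberty et al. (2016) show that sampling is essentially the best possible summary.

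This paper locates the boundary between these behaviors.

- **Sampling loses a polynomial factor whenever $\ell=O(\log(1/\varepsilon))$** (Theorem 1). This holds for arbitrary data and any number of distinct items, even when a single transaction contains $\varepsilon^{-100}$ itemsets. For any fixed $\tau>0$, a polynomial saving is obtained by a selection procedure that takes time $\varepsilon^{-2-\tau}$, up to logarithmic factors.
- **There is no other case** (Theorems 2 and 3). Outside this range and the range $W\le\varepsilon^{-2+\Omega(1)}$, neither weighted samples nor arbitrary summaries improve the exponent 2.

We do not determine the best saving in the exponent. For $\ell=c\log(1/\varepsilon)$, it is at least of order $1/(\sqrt c\log^{3/2}c)$ and at most of order $1/\log c$. For patterns of at most $\log(1/\varepsilon)$ items, it lies between the orders $1/\log^2c$ and $1/\log c$. Theorem 4 relates the first gap to a long-standing conjecture. All guarantees are asymptotic and concern additive error, and we report no experiments.

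Section 2 defines the problem. Section 3 gives the algorithm and its error analysis, and Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Definition

A stream is divided into time slots, and a sliding window consists of the most recent slots. A slot is a list of transactions. Each transaction is a set of at most $\ell$ items from a finite, totally ordered universe $I$. Let $1_X(t)$ equal 1 if $X\subseteq t$ and 0 otherwise. The support $supp(X)$ in a slot is the average of $1_X$ over that slot.

Logarithms are binary. We take $\varepsilon=2^{-L}$ for an integer $L\ge2$, a pattern length $1\le k\le\ell$, and a failure probability $0<\delta\le1/2$. Put
$$\binom{\ell}{\le k}=\sum_{i\le k}\binom\ell i,\qquad W=\binom{\ell}{\le k},\qquad \Lambda=\log\frac{W}{\varepsilon\delta}.$$

An *$(\varepsilon,k)$-sample* of a slot is a sublist with real weights $w_j$ such that
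$$\Big|\sum_jw_j1_X(t_j)-supp(X)\Big|\le\varepsilon\quad\text{for all }|X|\le k.$$
Let $m(\ell,k,\varepsilon)$ be the least size that suffices for every slot over every universe. Our algorithm uses equal positive weights, whereas our lower bounds allow any weights. A *summary* is any bit string from which all these supports can be recovered within $\varepsilon$. It may be randomized, provided that all its answers are simultaneously correct with probability at least $2/3$.

It is enough to treat one slot. A support in the window is the average of the supports in its slots, weighted by slot size. The same average of the estimates has error at most $\varepsilon$, and an expiring slot is handled by deleting its sample. Among itemsets of at most $k$ items, reporting the estimates of at least $\sigma-\varepsilon$ then finds every $\sigma$-frequent set and none with support below $\sigma-2\varepsilon$.

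Running times count arithmetic and dictionary operations. We use two published results.

**Fact 1** (Li et al. 2001). *For a set system of VC dimension $v$, a sample of $O((v+\log(1/\delta))/\varepsilon^2)$ independent points estimates the measures of all its sets within $\varepsilon/2$, with probability at least $1-\delta/2$.*

If itemsets of at most $k$ items shatter $v$ transactions, the first of these transactions contains $2^{v-1}$ distinct such itemsets. Hence $v\le1+\log W$, as in Riondato & Upfal (2014). We fix a sufficient sample size $n_0=O(\Lambda/\varepsilon^2)$ that is a power of two.

**Fact 2** (Buhrman et al. 1999, sharpening Kahn et al. 1996). *There is an absolute constant $c_0\ge1$ with the following property. For every integer $K\ge1$ and real $s\ge1$, some polynomial $p$ of degree at most $\min(K,c_0\sqrt{Ks})$ satisfies $|p(0)-1|\le e^{-s}$ and $|p(h)|\le e^{-s}$ for $h=1,\dots,K$.*

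If a polynomial has degree at most $d\le K$ and absolute value at most 2 on $\{0,\dots,K\}$, Newton's difference formula writes it as
$$\sum_{i\le d}\beta_i\binom hi,\qquad|\beta_i|\le2^{i+1}.\tag{1}$$

## 3 Balanced Load Shedding

### 3.1 Features of a Transaction

The shedder cannot afford to visit all itemsets in a transaction. It visits a much smaller collection of features instead.

A *feature assignment of type $(F,G,\eta)$* for a list $t_1,\dots,t_n$ gives each index $j$ a set $\phi(j)$ of at most $F$ labels. For each $X$ with $|X|\le k$, there must be real coefficients $a_X$ and residuals $r_X$ such that
$$1_X(t_j)=\sum_{f\in\phi(j)}a_X(f)+r_X(j),\qquad\|a_X\|_2^2\le G,\qquad\|r_X\|_2^2\le\eta^2n.\tag{2}$$
The algorithm computes only $\phi$. The coefficients and residuals appear only in the analysis. We use three assignments.

**Exact features.** Let $\phi(j)$ consist of all subsets of $t_j$ with at most $k$ items. This assignment has type $(W,1,0)$.

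**Short features.** Given $s\ge1$, let $d=\min(k,\lfloor c_0\sqrt{ks}\rfloor)$. Let $\phi(j)$ consist of all subsets of $t_j$ with at most $d$ items.

**Adaptive features.** Given $0<\theta\le1/4$ with $\theta^3\ell\ge1$, set
$$s=\theta^3\ell,\qquad K=\lceil4\theta\ell\rceil,\qquad d=\min\big(K,\lfloor c_0\sqrt{Ks}\rfloor\big).$$
We build a tree whose nodes are triples $(P,S,U)$. Here $P$ is a set of transaction indices, and the node *serves* the itemsets $X$ with $S\subseteq X\subseteq U$. The root is $(\{1,\dots,n\},\varnothing,I)$.

A node is a leaf if $|P|\le e^{-2s}n$. Otherwise, let $C$ be the set of items that occur in more than $(1-\theta)|P|$ of its transactions, and let
$$Q=\{j\in P:\ |C\setminus t_j|\le K\}.$$
The node has the following children:

- one *peeling child* $(P\setminus Q,\ S,\ U\cap C)$;
- for every $a\in U\setminus C$, a *filtering child*
$$\big(\{j\in P:a\in t_j\},\ \ S\cup\{a\},\ \ U\setminus\{a'\notin C:a'<a\}\big).$$

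For each non-leaf node $\nu$ and each $j$ in its set $Q$, put into $\phi(j)$ all labels $(\nu,Y)$ with $Y\subseteq C\setminus t_j$ and $|Y|\le d$.

The reason for this construction is as follows. If $X$ has an item outside $C$, that item rules out a $\theta$ fraction of $P$. Otherwise, half of $P$ misses at most $K$ items of $X$, and on that half $1_X$ is close to a polynomial of low degree.

### 3.2 Biased Coins to Shed Load

We halve a list with the self-balancing walk of Alweiss et al. (2021). Put
$$\lambda=2\ln(8n_0^2W/\delta)=O(\Lambda).$$
Each feature has a counter, initially zero. For $j=1,\dots,n$, let $g_j$ be the sum of the counters of the features in $\phi(j)$. If $|g_j|>2F\lambda$, report failure. Otherwise keep $t_j$ with probability
$$\frac12-\frac{g_j}{4F\lambda}.\tag{3}$$
Set $\chi_j=1$ if $t_j$ is kept and $\chi_j=-1$ if it is dropped. Add $\chi_j$ to the counter of every feature in $\phi(j)$.

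### 3.3 The Algorithm

**Algorithm 1.** Balanced shedding of one time slot.

**Input:** a slot, $\varepsilon$, $\delta$, and a rule that gives every list a feature assignment of type $(F,G,\eta)$, where $F,G\ge1$.

**Output:** a list of equally weighted transactions.

1. Draw $n_0$ transactions independently and uniformly from the slot. Set $N=n_0$.
2. Set $m_0=16\lambda\sqrt{FG}/\varepsilon+1024\lambda^2\eta^2/\varepsilon^2$.
3. While $N\ge m_0$, compute features for the current list, halve the list by (3), and replace $N$ by $N/2$.
4. Return the current list with all weights equal to $1/N$.

Step 1 is ordinary random shedding and can be done in one pass by reservoir sampling. The running times below refer to Steps 2–4 and do not depend on the arrival rate.

### 3.4 Error Analysis

**Lemma 1.** *Short features have type $\big(\binom\ell{\le d},\ 4^{d+1}\binom\ell{\le d},\ e^{-s}\big)$.*

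*Proof.* The empty itemset is itself a feature. For $X\ne\varnothing$, take $p$ from Fact 2 with $K=|X|$, and apply (1) to $h\mapsto p(|X|-h)$. This gives
$$p(|X\setminus t|)=\sum_{Y\subseteq X,\ |Y|\le d}\beta_{|Y|}1_Y(t).$$
The left side is within $e^{-s}$ of $1_X(t)$. The right side has at most $\binom\ell{\le d}$ coefficients, each of absolute value at most $2^{d+1}$. □

**Lemma 2.** *There is an absolute constant $A$ such that, for every list and for $k=\ell$, adaptive features have type $(F,F,\sqrt2\,e^{-\theta^3\ell})$ with*
$$F=2^{A\theta^2\ell\log(1/\theta)}.$$
*They can be computed in time $O(\ell nF)$.*

*Proof.* **Depth.** A filtering child has at most $(1-\theta)|P|$ indices, by the definition of $C$. Counting item occurrences gives $|C|\le\ell/(1-\theta)\le2\ell$. Each item of $C$ is missed by less than a $\theta$ fraction of $P$. Hence the average of $|C\setminus t_j|$ over $P$ is at most $2\theta\ell\le K/2$. By Markov's inequality, the peeling child has at most $|P|/2$ indices. The depth of the tree is therefore at most $T=\lceil2s/\theta\rceil$.

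**Number of features.** At every node, $S\subseteq t_j$ for all $j\in P$. Thus $S\subseteq C$ at non-leaf nodes, and the inclusion $S\subseteq U$ passes from each node to its children.

An itemset $X$ served by a non-leaf node is served by exactly one child. This is the peeling child if $X\subseteq C$, and otherwise it is the filtering child for $a=\min(X\setminus C)$. Nodes of equal depth therefore serve disjoint families. Each node serves its own set $S$, so nodes of equal depth have distinct sets $S$.

If $j\in P$, then $S$ is a subset of $t_j$ with at most $T$ items. Hence $j$ belongs to at most $(T+1)\binom\ell{\le T}$ nodes. Since $K\le\ell$,
$$|\phi(j)|\le(T+1)\binom\ell{\le T}\binom\ell{\le d}.\tag{4}$$

**Approximation.** Fix $X$ with $|X|\le\ell$. The nodes serving $X$ form a path from the root to a leaf. Call a node on this path *active* if the path continues to its peeling child. Take $p$ from Fact 2 for the parameters $K$ and $s$, with coefficients $\beta_i$ as in (1). Set $a_X(\nu,Y)=\beta_{|Y|}$ when $\nu$ is active, $Y\subseteq X$ and $|Y|\le d$. Set all other coefficients to zero. Then
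$$\|a_X\|_2^2\le T\,4^{d+1}\binom\ell{\le d}.\tag{5}$$

The sets $Q$ of the active nodes are disjoint. Each index $j$ falls into exactly one of three cases.

1. It belongs to the set $Q$ of an active node. There $X\subseteq C$, so $X\setminus t_j=X\cap(C\setminus t_j)$ has at most $K$ items. The feature sum in (2) equals $p(|X\setminus t_j|)$, and $|r_X(j)|\le e^{-s}$.
2. It leaves $P$ at a filtering step. Then $t_j$ misses an item of $X$. Both $1_X(t_j)$ and the feature sum vanish.
3. It reaches the leaf. The feature sum vanishes and $|r_X(j)|\le1$. There are at most $e^{-2s}n$ such indices.

Thus $\|r_X\|_2^2\le2e^{-2s}n$.

**Parameters and time.** Both $T$ and $d$ are $O(\theta^2\ell)$. For every $i$,
$$\binom\ell{\le i}\le\theta^{-2i}(1+\theta^2)^\ell\le\theta^{-2i}e^{\theta^2\ell}.$$
So the right sides of (4) and (5) are at most $F$ when $A$ is large enough.

We build only the nodes with $P\ne\varnothing$, and store only the items of $U$ that occur in the node's transactions. Expanding a node then takes time $O(\ell|P|)$, and writing a feature takes time $O(\ell)$. The count leading to (4) gives the total time. □

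**Lemma 3.** *Fix a list of $n\le n_0$ transactions with features of type $(F,G,\eta)$. With probability at least $1-\delta/(2n_0)$, halving does not fail and*
$$\Big|\sum_j\chi_j1_X(t_j)\Big|\le\lambda\sqrt{2(FG+\eta^2n)}\quad\text{for all }|X|\le k.$$

*Proof.* Let $e_j$ be the $j$th unit vector of $\mathbb R^n$, and let $\mathbf 1_{\phi(j)}$ be the indicator vector of $\phi(j)$. Define
$$v_j=\tfrac1{\sqrt2}\big(F^{-1/2}\mathbf 1_{\phi(j)},\ e_j\big),\qquad z_j=\sum_{i\le j}\chi_iv_i.$$
Then $\|v_j\|\le1$ and $\langle z_{j-1},v_j\rangle=g_j/(2F)$.

For the analysis, let the process continue at a failing step with the real value $\chi_j=-\langle z_{j-1},v_j\rangle/\lambda$. At every step we then have
$$z_j=z_{j-1}-\lambda^{-1}\langle z_{j-1},v_j\rangle v_j+\xi_jv_j.$$
Given the past, $\xi_j$ has mean zero and lies in an interval of length 2.

We claim that $\mathbb E\,e^{\langle u,z_j\rangle}\le e^{\lambda\|u\|^2/2}$ for every fixed $u$. This is clear for $j=0$. Put $u'=u-\lambda^{-1}\langle u,v_j\rangle v_j$. Since $\lambda\ge1$,
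$$\|u'\|^2\le\|u\|^2-\lambda^{-1}\langle u,v_j\rangle^2.$$
Hoeffding's lemma and induction give
$$\mathbb E\,e^{\langle u,z_j\rangle}\le e^{\langle u,v_j\rangle^2/2}\,\mathbb E\,e^{\langle u',z_{j-1}\rangle}\le e^{\lambda\|u\|^2/2}.$$
This proves the claim, and hence
$$\Pr\{|\langle u,z_j\rangle|>\lambda\|u\|\}\le2e^{-\lambda/2}.\tag{6}$$

Applying (6) to $v_j$ and $z_{j-1}$ bounds the probability that step $j$ fails.

For an itemset $X$, take $u=\sqrt2(\sqrt F\,a_X,r_X)$. By (2), $\langle u,v_j\rangle=1_X(t_j)$ and $\|u\|^2\le2(FG+\eta^2n)$. Thus (6), applied to $z_n$, bounds the probability that $X$ violates the conclusion. At most $nW$ relevant itemsets occur in the list, and the sum is zero for all others. The total probability is at most $4n_0We^{-\lambda/2}=\delta/(2n_0)$. □

**Lemma 4.** *With probability at least $1-\delta$, Algorithm 1 returns an $(\varepsilon,k)$-sample of size at most $2m_0$.*

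*Proof.* There are at most $n_0$ rounds. Apply Lemma 3 to each round conditionally on the earlier ones. With probability at least $1-\delta$, the conclusion of Fact 1 and all these conclusions hold.

Consider a round with parameter $N$ whose list has at most $2N$ transactions. The round changes the estimate for $X$ by $N^{-1}\sum_j\chi_j1_X(t_j)$. In absolute value this is at most
$$2\lambda\big(\sqrt{FG}/N+\eta/\sqrt N\big).$$
Summing over the powers of two $N\ge m_0$ gives at most
$$4\lambda\sqrt{FG}/m_0+8\lambda\eta/\sqrt{m_0}\le\varepsilon/2.$$
The estimate for $X=\varnothing$ is the length of the list divided by $N$. By induction it stays at most $1+\varepsilon$, which justifies the assumed bound $2N$. Step 1 contributes a further error of at most $\varepsilon/2$, and at the end $N<m_0$. □

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 returns an $(\varepsilon,k)$-sample with the following guarantees. All implied constants are absolute.*

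*(a) For all $\ell$ and $k$, exact features give size $O(\Lambda\sqrt W/\varepsilon)$.*

*(b) Let $c\ge2$, $0<\tau\le1/2$ and $\ell\le cL$, and put $R=cL+\log(1/\delta)$. For every $k\le\ell$, suitable features give size $O(R^2\varepsilon^{-2+\Delta})$ in time $R^{O(1)}\varepsilon^{-2-\tau}$, where*
$$\Delta=\Omega\!\left(\frac{\tau^{3/2}}{\sqrt c\,\log^{3/2}(c/\tau)}\right).$$

*(c) If in addition $k\le\kappa L$ with $\kappa\ge1$, the bounds in (b) also hold with*
$$\Delta=\Omega\!\left(\frac{\tau^2}{\kappa\log^2(c/\tau)}\right).$$

*Proof.* Part (a) is Lemma 4 with $(F,G,\eta)=(W,1,0)$. In the other parts $\Lambda=O(R)$. Let $\alpha>0$ be a sufficiently small absolute constant.

For (b), we may take $k=\ell=\lfloor cL\rfloor\ge cL/2$. Choose
$$\theta^2=\frac{\alpha\tau}{c\log(c/\tau)},\qquad\Delta=c\theta^3.$$
Since $\log(1/\theta)\le\log(c/\tau)+\log(1/\alpha)$, we have $Ac\theta^2\log(1/\theta)\le\tau$. Also $\theta\le1/4$ and $\Delta\le1/2$.

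If $\theta^3\ell<1$, then $\Delta L<2$, and we return the initial sample, which already meets the bound. Otherwise Lemma 2 gives $F=G\le\varepsilon^{-\tau}$ and $\eta^2\le2\varepsilon^{\Delta}$. Hence
$$m_0=O\big(R\varepsilon^{-1-\tau}+R^2\varepsilon^{-2+\Delta}\big)=O(R^2\varepsilon^{-2+\Delta}).$$

For (c), put $\gamma=\alpha\tau/\log(c/\tau)$, $\Delta=\gamma^2/(c_0^2\kappa)$ and $s=\Delta L$. If $s<1$, the initial sample again suffices. Otherwise use short features. Here $d\le\gamma L$, so Lemma 1 gives
$$F,G\le4(4ec/\gamma)^{\gamma L}\le4\varepsilon^{-\tau},\qquad\eta^2\le\varepsilon^\Delta.$$
The same bound on $m_0$ follows.

In both cases there are $O(\log n_0)$ rounds, each taking time $O(\ell n_0F)$. □

The saving carries over to the workload measure of LSSW, which charges a transaction for the frequent sets it contains. If $supp(X)\ge\varepsilon$ in the slot, the estimate for $X$ is at most $2\,supp(X)$. So $X$ occurs in at most $2m_0\,supp(X)$ kept transactions. Under random shedding alone, the expected number is $n_0\,supp(X)$.

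The parameter $c$ need not be constant. For example, fix $\delta$ and $0<\beta<1$, and let $\ell\le L^{3-\beta}$. Part (b) with $\tau=1/2$ keeps at most $\varepsilon^{-2}2^{-L^{\beta/3}}$ transactions for large $L$. This saving exceeds every power of $\log(1/\varepsilon)$.

## 4 Lower Bounds

### 4.1 Limits of Any Summary

**Theorem 2.** *Let $b$ be a power of two with $bk\le\ell$. Both $m(\ell,k,\varepsilon)$ and the worst-case number of bits in any summary are*
$$\Omega\Big(\min\big\{b^{k/2}2^{-k}\varepsilon^{-1},\ 4^{-k}\varepsilon^{-2}\big\}\Big).$$
*In particular, if $c\ge4$, $\ell\ge\lfloor cL\rfloor$ and $k\ge\lceil2L/\lfloor\log c\rfloor\rceil$, both are $\Omega(\varepsilon^{-2+4/\lfloor\log c\rfloor})$.*

*Proof.* Let $h$ be a $b\times b$ Hadamard matrix with entries $\pm1$, and let $H=h^{\otimes k}$. For $u,v\in[b]^k$ and $\rho\in\{\pm1\}^k$, define
$$t_v=\{(i,y,h(y,v_i)):i\in[k],\,y\in[b]\},\qquad X_{u,\rho}=\{(i,u_i,\rho_i):i\in[k]\}.$$
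Then $|t_v|=bk$ and
$$H(u,v)=\sum_\rho\Big(\prod_i\rho_i\Big)1_{X_{u,\rho}}(t_v).$$
Orthogonality gives $\|Hz\|_\infty\ge\|z\|_2$ for every real vector $z$. Hence some itemset $X$ of size $k$ satisfies
$$\Big|\sum_vz_v1_X(t_v)\Big|\ge2^{-k}\|z\|_2.\tag{7}$$

Put $E=2^{L-k-3}$. If $E<1$, the bound is trivial. Otherwise let $q=\min(b^k,E^2)$ and choose $q$ of the transactions $t_v$. Form a slot from $\lfloor E/\sqrt q\rfloor$ copies of this group, on disjoint sets of items. Its size $n$ satisfies
$$E\sqrt q/2\le n\le E\sqrt q,\qquad\text{so}\qquad2^k\varepsilon n\le\sqrt q/8.$$
It suffices to prove lower bounds of $\Omega(n)$.

Given an $(\varepsilon,k)$-sample, give the dropped transactions weight zero. Apply (7) within one copy to $z_v=1-nw_v$. We obtain $\|z\|_2\le\sqrt q/8$. So at most $q/64$ transactions of each copy were dropped.

For summaries, take a binary code of length $q$ with distance at least $q/4$ and at least $e^{q/8}$ words. The greedy construction and Hoeffding's inequality provide one. In each copy, choose a codeword and replace the transactions in its zero positions by empty transactions. This gives at least $e^{n/8}$ slots.

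By (7), any two of these slots differ in some support by at least $2^{-k}\sqrt q/(2n)\ge4\varepsilon$. Fix the randomness of the summary so that it is correct on at least two thirds of the slots. Those slots receive distinct summaries, which requires $\Omega(n)$ bits.

For the last assertion, take $b=2^{\lfloor\log c\rfloor}$ and use patterns of length $k'=\lceil2L/\log b\rceil$. Then $k'\le L$, $bk'\le\ell$ and $b^{k'/2}\ge1/\varepsilon$. □

### 4.2 The Boundary

**Theorem 3.** *Let $\ell$ and $k$ be any functions of $L$ with $1\le k\le\ell$. The following are equivalent.*

1. *There is a constant $\Delta>0$ such that $m(\ell,k,\varepsilon)\le\varepsilon^{-2+\Delta}$ for all large $L$.*
2. *There are constants $c,\beta>0$ such that, for each large $L$, either $\ell\le cL$ or $W\le\varepsilon^{-2+\beta}$.*

*If they fail, then along an infinite sequence of values of $L$, the worst case requires $\varepsilon^{-2+o(1)}$ transactions in any sample and $\varepsilon^{-2+o(1)}$ bits in any summary.*

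*Proof.* Parts (a) and (b) of Theorem 1 show that the second statement implies the first.

If the second statement fails, there is a sequence along which $c=\ell/L\to\infty$ and $W\ge\varepsilon^{-2+o(1)}$. Put $k_0=\lceil2L/\lfloor\log c\rfloor\rceil=o(L)$. When $k\ge k_0$, the last assertion of Theorem 2 gives the result.

When $k<k_0$, let $b$ be the largest power of two not exceeding $\ell/k$. Then $W\le(e\ell/k)^k\le(2eb)^k$. Since $k=o(L)$, we get $b^{k/2}\ge\varepsilon^{-1+o(1)}$. The first assertion of Theorem 2 now gives the result. □

### 4.3 The Remaining Gap

Theorem 2 leaves room for a saving of order $1/\log c$ for itemsets of all sizes. We show what attaining it would imply.

The *Fourier weight* of a 0/1 function on a set of frequencies is the sum of its squared Fourier coefficients there. Mansour (1994) conjectured that, for fixed $\zeta>0$, a DNF formula with $r$ terms has all but $\zeta$ of its Fourier weight on $r^{O(1)}$ frequencies. Mansour (1995) proved the bound $r^{O(\log\log r)}$. To our knowledge the conjecture remains open.

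**Theorem 4.** *Suppose there is a constant $0<\alpha\le1$ such that, for every integer $c\ge2$ and all large $L$,*
$$m(cL,cL,\varepsilon)\le\varepsilon^{-2+\alpha/\log c}.$$
*Then, for $0<\zeta\le1/2$, every DNF with $r$ terms has all but $\zeta$ of its Fourier weight on $(2r/\zeta)^{O(\log(1/\zeta))}$ frequencies.*

*Proof.* Delete all terms of width greater than $w=\lceil\log(4r/\zeta)\rceil$. This changes the function on at most a $\zeta/4$ fraction of the inputs. Let $g$ be the 0/1 negation of the remaining formula. Put $c=r2^w$ and $\Delta=\alpha/\log c\le1$.

The items are the pairs $(T,\pi)$, where $T$ is a term and $\pi$ is an assignment to its variables. Let $\pi_T$ be the assignment that satisfies $T$. Set
$$t_x=\{(T,\pi):\pi\ne x|_T\},\qquad X_y=\{(T,\pi_T\oplus y|_T):T\text{ a term}\}.$$
Both sets have at most $c$ items, and $1_{X_y}(t_x)=g(x\oplus y)$. Using $M$ disjoint copies of the items, we represent $f=g^{\otimes M}$ in the same way, with lengths at most $cM$.

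Fix an integer $j\ge1$ and let $L=jM$, with $M$ large. Let $\Gamma$ be the set of frequencies $\gamma$ with $\hat f(\gamma)^2\le\varepsilon^5$, and let $\omega$ be the Fourier weight of $f$ on $\Gamma$. We claim that $\omega\le16\varepsilon^\Delta$. To prove this, we may assume $\omega\ge16\varepsilon$.

Draw $n=2\lfloor\varepsilon^{-2+\Delta}\rfloor$ independent uniform inputs $x_i$, and define
$$B_{ii'}=\sum_{\gamma\in\Gamma}\hat f(\gamma)^2(-1)^{\gamma\cdot(x_i\oplus x_{i'})}.$$
The diagonal entries equal $\omega$. Each other entry has second moment $\sum_{\gamma\in\Gamma}\hat f(\gamma)^4\le\varepsilon^5\omega$. So for some choice of inputs, the off-diagonal part has squared Frobenius norm at most $4\varepsilon\omega\le\omega^2/4$. For that choice, all eigenvalues of $B$ are at least $\omega/2$.

By hypothesis, the slot $t_{x_1},\dots,t_{x_n}$ has a sample with at most $n/2$ nonzero weights $w_i$. Put $z_i=1/n-w_i$, so that $\|z\|_2^2\ge1/(2n)$. Parseval's identity gives
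$$\varepsilon^2\ge\mathbb E_y\Big(\sum_iz_if(x_i\oplus y)\Big)^2\ge z^{\mathsf T}Bz\ge\frac{\omega}{4n}.$$
Thus $\omega\le8\varepsilon^\Delta$, and the claim follows.

Let $\omega_0$ be the Fourier weight of $g$ on the frequencies with $\hat g(\gamma)^2\le2^{-5j}$. Every $M$-tuple of these frequencies lies in $\Gamma$, so $\omega_0^M\le16\cdot2^{-\Delta jM}$. Letting $M\to\infty$ gives $\omega_0\le2^{-\Delta j}$.

Choose $j=\lceil\Delta^{-1}\log(4/\zeta)\rceil$. Then $\omega_0\le\zeta/4$, and there are at most $2^{5j}=c^{O(\log(1/\zeta))}$ other frequencies. Add the zero frequency to them. By the triangle inequality in $L^2$, the original formula has Fourier weight at most $\zeta$ outside this set. □

## 5 Related Work

**Load shedding and sampling.** LSSW (Anonymous n.d.) treats the CPU as the scarce resource in sliding-window mining, and is the source of our question. Mozafari & Zaniolo (2010) optimize shedding rates across several queries. Toivonen (1996) and Riondato & Upfal (2014) analyze random samples for frequent sets, and the latter obtain size $O(\ell/\varepsilon^2)$. EASE (Brönnimann et al. 2003) reduces transaction data by repeated balanced halving, with guarantees for the frequencies that it tracks explicitly. Parts (b) and (c) of Theorem 1 also give a polynomial gain for the itemsets that are never tracked.

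**Space lower bounds.** The closest work is that of Liberty et al. (2016), whose lower bounds for estimators use transactions of length polynomial in $1/\varepsilon$. Like theirs, our proof of Theorem 2 follows the reconstruction method of Kasiviswanathan et al. (2010). Kronecker powers of a small Hadamard matrix allow us to reach every length $\omega(\log(1/\varepsilon))$. Theorem 1 shows that this range cannot be enlarged.

**Discrepancy.** Theorem 1(a) is a standard consequence of vector balancing (Banaszczyk 1998, Alweiss et al. 2021), and we include it to complete the classification. Lemma 3 follows the analyses of Alweiss et al. (2021) and Dwivedi & Mackey (2024). Appending a private coordinate to control residuals is an idea from Harshaw et al. (2024).

Chazelle & Lvov (2001) studied the discrepancy of subcubes of $\{0,1\}^\ell$. Matoušek et al. (2020) showed that its hereditary version is $(2/\sqrt3)^\ell$, up to factors polynomial in $\ell$. For $n$ points, this exceeds $\sqrt n$ once $\ell>2.41\log n$. A point of the cube is a transaction of $\ell$ attribute–value pairs, so Lemmas 2 and 3 give discrepancy $n^{1/2-\Omega(1)}$ whenever $\ell=O(\log n)$.

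**Approximating conjunctions.** Thaler et al. (2012) use polynomial approximations like that of Lemma 1 to release marginals privately. Our tree builds on the separation of heavy and light coordinates that Diakonikolas et al. (2025) use to learn disjunctions. That method is related in turn to the DNF decomposition of Klivans & Servedio (2004). Counting nodes by the unordered set $S$ is the fingerprint idea of Kleitman & Winston (1982). It replaces $\ell^T$ by $\binom\ell{\le T}$, which is necessary here because $T$ is proportional to $\log(1/\varepsilon)$.

## 6 Conclusions

We have determined for which transaction and pattern lengths the exponent 2 of random load shedding can be lowered, under a worst-case additive guarantee. It can be lowered when a transaction contains few relevant itemsets, or when its length is logarithmic in $1/\varepsilon$. In the second case, the selection need take only slightly longer than reading a random sample. In every other case, no summary lowers the exponent.

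The best saving at length $c\log(1/\varepsilon)$ remains open. By Theorem 4, showing that our lower bound has the right order would prove Mansour's conjecture for constant error.

## References

Alweiss, R., Liu, Y.P. & Sawhney, M. (2021), Discrepancy minimization via a self-balancing walk, *in* 'STOC'.

Anonymous (n.d.), Discovering frequent sets from data streams with CPU constraint, manuscript submitted for blind review.

Banaszczyk, W. (1998), Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, *Random Structures & Algorithms* 12.

Brönnimann, H., Chen, B., Dash, M., Haas, P. & Scheuermann, P. (2003), Efficient data reduction with EASE, *in* 'KDD'.

Buhrman, H., Cleve, R., de Wolf, R. & Zalka, C. (1999), Bounds for small-error and zero-error quantum algorithms, *in* 'FOCS'.

Chazelle, B. & Lvov, A. (2001), The discrepancy of boxes in higher dimension, *Discrete & Computational Geometry* 25.

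Diakonikolas, I., Kane, D.M. & Ren, L. (2025), Faster algorithms for agnostically learning disjunctions and their implications, *in* 'COLT'.

Dwivedi, R. & Mackey, L. (2024), Kernel thinning, *Journal of Machine Learning Research* 25.

Harshaw, C., Sävje, F., Spielman, D.A. & Zhang, P. (2024), Balancing covariates in randomized experiments with the Gram–Schmidt walk design, *Journal of the American Statistical Association* 119.

Kahn, J., Linial, N. & Samorodnitsky, A. (1996), Inclusion-exclusion: exact and approximate, *Combinatorica* 16.

Kasiviswanathan, S.P., Rudelson, M., Smith, A. & Ullman, J. (2010), The price of privately releasing contingency tables and the spectra of random matrices with correlated rows, *in* 'STOC'.

Kleitman, D.J. & Winston, K.J. (1982), On the number of graphs without 4-cycles, *Discrete Mathematics* 41.

Klivans, A.R. & Servedio, R.A. (2004), Learning DNF in time $2^{\tilde O(n^{1/3})}$, *Journal of Computer and System Sciences* 68.

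Li, Y., Long, P.M. & Srinivasan, A. (2001), Improved bounds on the sample complexity of learning, *Journal of Computer and System Sciences* 62.

Liberty, E., Mitzenmacher, M., Thaler, J. & Ullman, J. (2016), Space lower bounds for itemset frequency sketches, *in* 'PODS'. arXiv:1407.3740.

Mansour, Y. (1994), Learning Boolean functions via the Fourier transform, *in* 'Theoretical Advances in Neural Computation and Learning', Kluwer.

Mansour, Y. (1995), An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution, *Journal of Computer and System Sciences* 50.

Matoušek, J., Nikolov, A. & Talwar, K. (2020), Factorization norms and hereditary discrepancy, *International Mathematics Research Notices*.

Mozafari, B. & Zaniolo, C. (2010), Optimal load shedding with aggregates and mining queries, *in* 'ICDE'.

Riondato, M. & Upfal, E. (2014), Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees, *ACM Transactions on Knowledge Discovery from Data* 8. arXiv:1111.6937.

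Thaler, J., Ullman, J. & Vadhan, S. (2012), Faster algorithms for privately releasing marginals, *in* 'ICALP'.

Toivonen, H. (1996), Sampling large databases for association rules, *in* 'VLDB'.
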